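# On K-P Sub-Riemannian Problems and the Ricci Curvature of their Orbit Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Cartan decomposition $\mathfrak g=\mathcal K\oplus\mathcal P$ with $[\mathcal P,\mathcal P]=\mathcal K$ defines a sub-Riemannian K-P problem on a compact connected semisimple Lie group $G$. D'Alessandro and Sheller introduced a Riemannian metric on the regular part of the orbit space of $K=e^{\mathcal K}$ acting by conjugation, and computed its curvature for $SU(2)$. We study the curvature for all such problems, singular orbits included. With the image of Haar measure, the orbit space is always an $\mathrm{RCD}(0,\infty)$ space, although $G$ never is. The Ricci curvature of its regular part is bounded above exactly when the associated symmetric space is locally a product of spheres and complex projective spaces. It is then nonpositive, and the metric is a steady Ricci soliton. The sectional curvature is nonpositive only for products of the $SU(2)$ problem. For $SU(n+1)$ with $K=S(U(1)\times U(n))$, the orbit space is a Gromov–Hausdorff limit of spheres of fixed dimension with $\mathrm{Ric}\ge1$. As an application, irreducible K-P systems of growing dimension driven by white noise have a total variation cutoff.

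## List of Symbols

- $B_1,\dots,B_m$ and $C_1,\dots,C_l$ – orthonormal bases of $\mathcal P$ and $\mathcal K$
- $\pi:G\to\mathcal O$ – projection onto the orbit space of conjugation by $K$
- $d,\ d_{\mathcal O}$ – sub-Riemannian distance on $G$ and distance between orbits
- $\mu,\ \nu=\pi_*\mu$ – Haar probability measure and its image
- $g$ – quotient metric on the regular part $\mathcal O_{\rm reg}$
- $X_U,\ Y_U$ – right and left invariant vector fields generated by $U\in\mathfrak g$
- $\mathrm{Rm}(V_1,V_2)$ – sectional curvature multiplied by $|V_1\wedge V_2|^2$
- $\|\cdot\|$ – Hilbert–Schmidt norm of a matrix

## 1. Introduction

Steering a driftless system in minimum time with bounded controls amounts to finding sub-Riemannian geodesics. The K-P problems of Jurdjevic [Ju] are a class, important in quantum control, for which the geodesics are explicit. They are invariant under conjugation by a subgroup $K$. D'Alessandro and Sheller [DS] showed that, if the minimal isotropy is discrete, such a problem becomes Riemannian on the regular part of the orbit space $\mathcal O$. Their theorem on the cut locus assumes nonpositive sectional curvature. They verified this for $SU(2)$, where the curvature tends to $-\infty$ at the singular orbits.

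In this paper we ask what the curvature of $\mathcal O$ is for a general compact K-P problem, and whether it has a lower bound across the singular orbits. A lower bound looks unlikely. Besides the blow-up just mentioned, a sub-Riemannian manifold with a proper distribution satisfies no condition $\mathrm{CD}(\kappa,\infty)$ for a smooth positive measure [RS]. Nor does it satisfy $\mathrm{CD}(\kappa,N)$ with $N<\infty$ for any Radon measure of full support [NP]. So the theorem that curvature bounds pass to quotients [GKMS] does not apply.

Nevertheless, $(\mathcal O,d_{\mathcal O},\nu)$ is always an $\mathrm{RCD}(0,\infty)$ space (Theorem 1). We also determine when the Ricci and sectional curvatures of the regular part are nonpositive (Theorem 2). In particular, the curvature hypothesis of [DS] holds only for products of their example. For $SU(n+1)$ with $K=S(U(1)\times U(n))$, the orbit space has negative Ricci curvature on its regular part, yet it is a limit of spheres with $\mathrm{Ric}\ge1$ (Theorem 3). Finally, the curvature bound gives a cutoff theorem on the group itself (Theorem 4).

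The closest earlier results concern the smallest cases. For the Heisenberg group and $SU(2)$, the good behavior of radial functions in the $\Gamma_2$ calculus appears in [BBBC] and [BB]. The weighted Grushin half-plane, a quotient of the Heisenberg group, is $\mathrm{RCD}(0,\infty)$ by [RS]. Following [PW], Pan [Pa] proved that Grushin hemispheres are limits of spheres with $\mathrm{Ric}\ge1$. The two-dimensional one turns out to be the $SU(2)$ orbit space of [DS]. Theorem 3 extends that case to every $n$, and borrows the idea of adding a collapsing sphere.

The quotient metric also turns out to be the target metric of a gauged Wess–Zumino–Witten model. Thus the formula of Proposition 4.1 is known in physics, as the one-loop equation of that model [Ts], [Fl]. The vanishing of its 3-form for $SO(n+1)$ is in [GT], and for $SU(n+1)$ it is expected from the Kazama–Suzuki models. We prove these facts directly. Cutoff is known for elliptic Brownian motion on the classical groups [Me] and for nonnegatively curved diffusions [Sa]. We deduce the hypoelliptic case from [Sa].

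The paper is organized as follows. Section 2 fixes the setting. Section 3 proves the lower bound, and section 4 computes the Ricci tensor. Section 5 treats $SU(n+1)$ and $SO(n+1)$ and completes the classification. Sections 6 and 7 concern limits of spheres and mixing times. Section 8 gives the metric in coordinates.

## 2. K-P problems and their orbit spaces

### 2.1 The setting

Throughout, $G$ is compact, connected and semisimple, and $\mathfrak g=\mathcal K\oplus\mathcal P$ with
$$[\mathcal K,\mathcal K]\subseteq\mathcal K,\qquad[\mathcal K,\mathcal P]\subseteq\mathcal P,\qquad[\mathcal P,\mathcal P]=\mathcal K .$$
The last equality expresses controllability, and it implies that $\mathcal K$ acts faithfully on $\mathcal P$. The inner product $\langle\cdot|\cdot\rangle$ is a negative multiple of the Killing form. The distance $d$ is the minimum time for $\dot x=\sum_ju_jB_jx$ with $|u|\le1$, and
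$$d_{\mathcal O}(\pi(x),\pi(y))=\min_{k\in K}d(x,kyk^{-1}).$$
Since the distribution has step two, all minimizers are normal [ABB, Ch. 12], hence analytic at constant speed.

The pair $(\mathfrak g,\mathcal K)$ is a direct sum of *irreducible* pairs, in which $\mathcal K$ acts irreducibly on $\mathcal P$. We say that it is of *Gelfand type* if each summand is isomorphic to
$$(\mathfrak{su}(n+1),\mathfrak u(n)),\ n\ge1,\qquad\text{or}\qquad(\mathfrak{so}(n+1),\mathfrak{so}(n)),\ n\ge2 .$$
These are the pairs of the complex projective spaces and the spheres.

### 2.2 Isotropy

Define $M_x:\mathcal K\to\mathcal K$ and two conjugation invariant functions by
$$M_x=\mathrm{pr}_{\mathcal K}(1-\mathrm{Ad}_x)|_{\mathcal K},\qquad\rho(x)=\det M_x,\qquad f=-\log\rho .$$
We have
$$\langle M_xA|A\rangle=\tfrac12|A-\mathrm{Ad}_xA|^2.\tag{1}$$
So $\rho\ge0$, and $\ker M_x=\ker M_x^*$ is the isotropy algebra $\mathcal K_x$.

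Let $\mathfrak t\subseteq\mathcal K$ be maximal abelian, of dimension $r$. Under $\mathfrak t$, the space $\mathcal P$ splits into a fixed part $\mathcal P^{\mathfrak t}$ and planes rotated with nonzero weights. By faithfulness we can choose $r$ planes whose weights $\alpha_1,\dots,\alpha_r$ form a basis of $\mathfrak t^*$. Let $Z_1,\dots,Z_r$ be the dual basis.

**Lemma 2.1.** The minimal isotropy group is finite. For each $i$ there is a point $x$ with $\mathcal K_x=\mathbb RZ_i$.

*Proof.* Take a regular element $Z_0\in\mathfrak t$ of $\mathcal K$ and nonzero vectors $v_j$ in the chosen planes. For $J\subseteq\{1,\dots,r\}$ put $U=Z_0+\sum_{j\in J}v_j$. For small $t>0$, the isotropy algebra of $e^{tU}$ is the centralizer of $U$ in $\mathcal K$. This is $\{Z\in\mathfrak t:\alpha_j(Z)=0\text{ for }j\in J\}$. Take $J$ to be all indices, or all but $i$. ∎

Hence the metric $g$ of [DS, Theorem 1] always exists on the connected manifold $\mathcal O_{\rm reg}$. It is defined by requiring $P\mapsto\pi_*(Px)$ to be an isometry from $\mathcal P$ onto $T_{\pi(x)}\mathcal O_{\rm reg}$.

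The next lemma is a version of Kleiner's lemma (compare [AD, Corollary 3.6]). Its proof applies to any compact group of isometric automorphisms that contains $K$ with finite index.

**Lemma 2.2.** Any two points of $\mathcal O_{\rm reg}$ are joined by a geodesic of $g$ whose length is their distance $d_{\mathcal O}$.

*Proof.* Let $\gamma$ be a shortest horizontal curve between the two orbits, and let $k$ fix an interior point of $\gamma$. Follow $\gamma$ up to that point and $k\gamma k^{-1}$ afterwards. The result is again shortest, hence analytic, hence equal to $\gamma$. So $k$ fixes the final endpoint, and $\gamma$ stays in the regular part. There, projection and horizontal lifting preserve length. ∎

## 3. A lower Ricci bound on the orbit space

Set $X_Uu(x)=\frac d{dt}\big|_0u(e^{tU}x)$ and $Y_Uu(x)=\frac d{dt}\big|_0u(xe^{tU})$. Then $[X_U,Y_W]=0$ and $[X_U,X_W]=-X_{[U,W]}$. Write $X_j=X_{B_j}$, $Y_j=Y_{B_j}$, and
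$$L=\sum_jX_j^2,\qquad\Gamma(u,v)=\sum_jX_ju\,X_jv,\qquad\Gamma_2(u)=\tfrac12L\Gamma(u)-\Gamma(u,Lu),$$
where $\Gamma(u)=\Gamma(u,u)$. A function is called *invariant* if it is constant on orbits. The operator $L$ preserves this property.

**Lemma 3.1.** For smooth invariant $u,v$,
$$\Gamma(u,v)=\sum_jY_ju\,Y_jv,\qquad\Gamma_2(u)=\sum_{i,j}(X_iY_ju)^2 .$$

*Proof.* The bi-invariant inner product of $du$ and $dv$ can be computed in the frame $X$ or in the frame $Y$. The $\mathcal K$ parts of the two sums agree, since $X_Au=Y_Au$ for $A\in\mathcal K$. Hence so do the $\mathcal P$ parts. The second formula follows from the first because $L$ commutes with each $Y_j$. ∎

To cross the singular orbits, we make the action free at a small cost. Let $g_\varepsilon$ be the Riemannian metric on $G$ in which $du$ has squared norm
$$\Gamma^\varepsilon(u)=\sum_j(X_ju)^2+\frac{\varepsilon}{1+\varepsilon}\sum_a(X_{C_a}u)^2+\frac1\varepsilon\sum_a(X_{C_a}u-Y_{C_a}u)^2.\tag{2}$$
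The first two sums define a right invariant metric $\bar g_\varepsilon$, and $g_\varepsilon$ is a Cheeger deformation of it. It matters that the two parameters are matched.

We use two standard facts. A closed weighted Riemannian manifold with $\Gamma_2\ge0$, equivalently with nonnegative Bakry–Émery Ricci tensor, is $\mathrm{RCD}(0,\infty)$. This condition passes to measured Gromov–Hausdorff limits of compact spaces with probability measures [AGS].

**Theorem 1.** For every $\varepsilon>0$, the weighted manifold $(G,g_\varepsilon,\mu)$ has nonnegative Bakry–Émery Ricci tensor. As $\varepsilon\to0$, it converges to $(\mathcal O,d_{\mathcal O},\nu)$ in the measured Gromov–Hausdorff sense. In particular, $(\mathcal O,d_{\mathcal O},\nu)$ is an $\mathrm{RCD}(0,\infty)$ space.

*Proof.* Give $G\times K$ the bi-invariant metric $|(U,A)|^2=|U|^2+\varepsilon|A|^2$. The group $K$ acts freely on it by
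$$k_1\cdot(x,k)=(k_1xk_1^{-1},\,kk_1^{-1}),$$
with quotient map $\varpi(x,k)=kxk^{-1}$ onto $G$.

Let $\tilde L=\sum_iY_{E_i}^2$, where $(E_i)$ is an orthonormal basis of the orthogonal complement of $\{(A,A):A\in\mathcal K\}$. The action is a left translation followed by right translation by $(k_1,k_1)^{-1}$, so it preserves $\tilde L$. Hence $\tilde L$ descends to a diffusion operator $L^\varepsilon$ on $G$. This operator is symmetric for $\mu$, which is the image of Haar measure under $\varpi$.

A function $\tilde u=u\circ\varpi$ satisfies $Y_{(A,A)}\tilde u=X_{(A,0)}\tilde u$. Therefore
$$\begin{aligned}\sum_i(Y_{E_i}\tilde u)^2&=|\nabla\tilde u|^2-\frac1{1+\varepsilon}\sum_a(X_{(C_a,0)}\tilde u)^2\\&=\sum_j(X_{(B_j,0)}\tilde u)^2+\frac\varepsilon{1+\varepsilon}\sum_a(X_{(C_a,0)}\tilde u)^2+\frac1\varepsilon\sum_a(X_{(0,C_a)}\tilde u)^2 .\end{aligned}\tag{3}$$
At $(x,\mathbf 1)$ this equals (2). So $L^\varepsilon$ is the weighted Laplacian of $(G,g_\varepsilon,\mu)$.

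The last line of (3) has the form $\sum_b(D_b\tilde u)^2$ with right invariant fields $D_b$, which commute with $\tilde L$. As in Lemma 3.1, the $\Gamma_2$ of $L^\varepsilon$ lifts to $\sum_{i,b}(Y_{E_i}D_b\tilde u)^2\ge0$. This proves the first assertion.

Formula (3) also says that $\varpi$ is a Riemannian submersion from $(G,\bar g_\varepsilon)\times(K,\varepsilon\langle\cdot|\cdot\rangle)$ onto $(G,g_\varepsilon)$. Thus
$$d_{g_\varepsilon}(x,y)^2=\min_{k\in K}\big[d_{\bar g_\varepsilon}(x,k^{-1}yk)^2+\varepsilon\,d_K(\mathbf 1,k)^2\big].$$
The penalty distances $d_{\bar g_\varepsilon}$ increase to $d$ [Gr], uniformly by Dini's theorem. So $d_{g_\varepsilon}(x,y)\to d_{\mathcal O}(\pi(x),\pi(y))$ uniformly. Since $\pi$ is onto and sends $\mu$ to $\nu$, the convergence follows. ∎

## 4. The Ricci tensor of the quotient metric

### 4.1 A general formula

For $x\in G$ let
$$N_x=\{(P,A)\in\mathcal P\oplus\mathcal K:\ Q:=\mathrm{Ad}_x^{-1}(P+A)-A\in\mathcal P\}.$$
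The condition reads $M_x^*A=\mathrm{pr}_{\mathcal K}\mathrm{Ad}_x^{-1}P$. Its right side is orthogonal to $\mathcal K_x$. So $N_x$ projects onto $\mathcal P$ with kernel $\mathcal K_x$.

At a regular point $x$, a tangent vector $V=\pi_*(Px)$ therefore determines a triple $(P,A,Q)$. The map $P\mapsto Q$ is orthogonal, and
$$X_P+X_A=Y_Q+Y_A\quad\text{at }x.\tag{4}$$
If $u$ is invariant, its bi-invariant gradient is $(P+A)x=x(Q+A)$, where $(P,A,Q)$ is the triple of $\nabla u$. Define
$$\mathcal B_u(V_1,V_2)=X_{P_1}Y_{Q_2}u(x),$$
$$H(V_1,V_2,V_3)=\langle A_1|[P_2,P_3]\rangle+\langle A_2|[P_3,P_1]\rangle+\langle A_3|[P_1,P_2]\rangle .$$

**Proposition 4.1.** On $\mathcal O_{\rm reg}$, the measure $\nu$ is a constant multiple of $e^{-f}\mathrm{vol}_g$. For invariant $u$,
$$\mathcal B_u=\nabla^2u+\tfrac12H(\nabla u,\cdot,\cdot).\tag{5}$$
If $(e_i)$ is an orthonormal basis, then
$$(\mathrm{Ric}+\nabla^2f)(V,V)=\tfrac14\sum_{i,j}H(V,e_i,e_j)^2.\tag{6}$$

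*Proof.* The frame consisting of the $B_jx$ and the $C_ax-xC_a$ has bi-invariant volume $\rho(x)$. Its first $m$ vectors project to an orthonormal frame. The others define a density on the orbit, with total mass $\mathrm{vol}(K)/|K_x|$, which is constant on the regular part. This proves the first claim. Since $L$ is symmetric for $\mu$, it induces $\Delta-\langle\nabla f,\nabla\,\cdot\,\rangle$.

For invariant $u,v$ we have $\nabla^2u(\nabla v,\nabla v)=\Gamma(v,\Gamma(u,v))-\frac12\Gamma(u,\Gamma(v))$. By Lemma 3.1 the right side equals
$$\sum_{i,j}X_iv\;X_i(Y_ju\,Y_jv)-\sum_{i,j}Y_ju\;X_iv\;Y_jX_iv=\mathcal B_u(\nabla v,\nabla v).$$
So $\nabla^2u$ is the symmetric part of $\mathcal B_u$.

Next, $(X_A-Y_A)X_Pu=-X_{[A,P]}u$. With (4) this gives
$$\mathcal B_u(V_1,V_2)=X_{P_2}X_{P_1}u-X_{[A_2,P_1]}u.\tag{7}$$
Hence $\mathcal B_u(V_1,V_2)-\mathcal B_u(V_2,V_1)=X_Uu$, where $U=[P_1,P_2]+[P_1,A_2]+[A_1,P_2]$. Pairing $U$ with the bi-invariant gradient of $u$ gives $H(V_1,V_2,\nabla u)$. This proves (5).

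Finally, Lemma 3.1 says that $\Gamma_2(u)=|\mathcal B_u|^2$. Comparison with Bochner's formula $\Gamma_2(u)=|\nabla^2u|^2+(\mathrm{Ric}+\nabla^2f)(\nabla u,\nabla u)$ gives (6). ∎

### 4.2 Behavior near a singular orbit

**Lemma 4.2.** If the pair is not of Gelfand type, then $\mathrm{Ric}$ is not bounded above and $\mathrm{Ric}+\nabla^2f\not\equiv0$.

*Proof.* We first find a suitable singular point. The centralizer of $\mathfrak t$ is a Cartan subalgebra of $\mathfrak g$ [He, Ch. X], so $\dim\mathcal P^{\mathfrak t}=\operatorname{rk}\mathfrak g-r$. Consequently
$$m\ge\operatorname{rk}\mathfrak g+\operatorname{rk}\mathcal K,$$
and the same holds for each summand.

In Cartan's list of irreducible pairs [He, Ch. X], equality occurs only in the following cases:

- type AIII or BDI with a block of size one;
- $SU(2)/SO(2)$, $SU(4)/Sp(2)$, $SO(6)/U(3)$, $Sp(1)/U(1)$ and $Sp(2)/(Sp(1)\times Sp(1))$;
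- the group manifold $SU(2)$.

All of these are spheres or complex projective spaces. So in our case the inequality is strict, and $\mathcal P$ contains a weight plane besides the $r$ chosen ones. Its weight is nonzero on some $Z_i$. By Lemma 2.1 there is a point $x_0$ with $\mathcal K_{x_0}=\mathbb RZ$, $|Z|=1$, such that $\mathrm{ad}_Z|_{\mathcal P}$ has rank at least 4.

The function $\rho$ attains its minimum $0$ at $x_0$. We claim that the nonnegative quadratic form $\mathsf q(P)=X_P^2\rho(x_0)$ on $\mathcal P$ has rank at least 4.

Put $x_t=e^{tP}x_0$. The map $M_{x_0}$ preserves $Z^\perp\subset\mathcal K$ and is invertible there. So there is a smooth curve $W_t\in Z^\perp$, with $W_0=0$, such that $M_{x_t}(Z+W_t)\in\mathbb RZ$. By the Schur complement formula and (1), $\rho(x_t)$ is a nonvanishing smooth multiple of
$$|(1-\mathrm{Ad}_{x_t})(Z+W_t)|^2=t^2\big|(1-\mathrm{Ad}_{x_0})\dot W_0-[P,Z]\big|^2+O(t^3).$$
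If $\mathsf q(P)=0$, the vector on the right vanishes. Its $\mathcal K$ part gives $\dot W_0=0$, and then $[P,Z]=0$. This proves the claim.

Now take regular points $x_i\to x_0$. Choose $(m-1)$-dimensional subspaces of $N_{x_i}$ on which $X_P\rho(x_i)=0$. A subsequence converges to a subspace of $N_{x_0}$. The projection of that subspace to $\mathcal P$ has dimension at least $m-2$, so it is not contained in $\ker\mathsf q$.

We obtain bounded vectors $V_i$ with $d\rho(V_i)=0$ and $(P_i,A_i)\to(P,A)$, where $\mathsf q(P)>0$. Since $d\rho(x_0)=0$, formula (7) gives $\nabla^2\rho(V_i,V_i)\to\mathsf q(P)$. By (6),
$$\mathrm{Ric}(V_i,V_i)\ge-\nabla^2f(V_i,V_i)=\frac{\nabla^2\rho(V_i,V_i)}{\rho(x_i)}\longrightarrow+\infty .$$

Suppose finally that $\mathrm{Ric}+\nabla^2f=0$. By Hamilton's identity for steady solitons, $Lf=\Delta f-|\nabla f|^2$ is a constant $c_0$. Thus $\Gamma(\rho)=\rho L\rho+c_0\rho^2$ on $G$. The terms of order $t^2$ along $x_t$ give
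$$\sum_j\mathsf q(P,B_j)^2=\tfrac12\,\mathsf q(P)\operatorname{tr}\mathsf q\qquad\text{for all }P.$$
Every nonzero eigenvalue of $\mathsf q$ is therefore half its trace. So $\mathsf q$ has rank 2, a contradiction. ∎

## 5. K-P problems on $SU(n+1)$ and $SO(n+1)$

### 5.1 An isometric immersion

Let $G=SU(n+1)$ or $SO(n+1)$, with $\mathbb F=\mathbb C$ or $\mathbb R$ respectively. We normalize $\langle U|W\rangle=-\frac12\operatorname{Re}\operatorname{tr}(UW)$. Write
$$x=\begin{pmatrix}a&b^*\\c&T\end{pmatrix},\qquad P=\begin{pmatrix}0&-p^*\\p&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&-q^*\\q&0\end{pmatrix},$$
where $T$ is $n\times n$. Then $|P|=|p|$.

Let $\hat K$ be $U(n)$ or $O(n)$, acting by conjugation through the lower block, and let $\hat{\mathcal O}$ be its orbit space. In the complex case $\hat{\mathcal O}=\mathcal O$. In the real case $\hat{\mathcal O}$ is the quotient of $\mathcal O$ by an isometric involution.

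Let $G'$ be the set where all eigenvalues $z_j$ of $T$ satisfy $|z_j|<1$. It contains the product of the rotations by angles $\theta_j\in(0,\pi)$ in the coordinate planes $(0,j)$, for $j=1,\dots,n$. Indeed, $T$ is then triangular with $z_j=\cos\theta_j$.

Unitarity gives $T^*T+bb^*=1=TT^*+cc^*$. Hence on $G'$
$$\sum_{k\ge0}T^{*k}bb^*T^k=1=\sum_{k\ge0}T^kcc^*T^{*k}.\tag{8}$$
So $c$ is cyclic for $T$, and $\hat K$ acts freely on $G'$. Outside $G'$, the matrix $x$ has a complex eigenvector $(0,v)$. It commutes with the reflection in the smallest $\mathbb F$-subspace whose complex span contains this vector. Thus $G'$ is the regular set for $\hat K$. It is open and dense, and Lemma 2.2 applies to $\mathcal O'=G'/\hat K$.

By cyclicity, each $p\in\mathbb F^n$ equals $\Phi c$ for a unique matrix $\Phi$ that is a polynomial in $T$ over $\mathbb F$. We associate $\Phi$ with the tangent vector $V=\pi_*(Px)$. From (8) and Cauchy–Schwarz, any two matrices $S_1,S_2$ satisfy
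$$\sum_{j\ge0}|b^*T^jS_1S_2T^jc|\le\|S_1\|\,\|S_2\|.\tag{9}$$

**Lemma 5.1.** On $\mathcal O'$ we have $H=0$, and
$$\mathrm{Rm}(V_1,V_2)=\operatorname{Re}\langle\Phi_1^2c,\Phi_2^2c\rangle-|\Phi_1\Phi_2c|^2.\tag{10}$$
Moreover $-2\|\Phi\|^2\le\mathrm{Ric}(V,V)\le0$, with equality on the left in the complex case.

*Proof.* For $|w|\le1$ put
$$F_w=\sum_{k\ge1}\frac{w^k}k\operatorname{tr}T^k=-\log\det(1-wT),\qquad R=w(1-wT)^{-1},\qquad\beta(w)=a+b^*Rc .$$
Along $e^{sP_1}xe^{tQ_2}$, at $s=t=0$, we have
$$\partial_sT=p_1b^*,\qquad\partial_tT=-cq_2^*,\qquad\partial_s\partial_tT=-a\,p_1q_2^* .$$
Since $F_w$ is invariant, (4) gives $dF_w(V)=b^*Rp=-q^*Rc$. That is, $b^*T^kp=-q^*T^kc$ for all $k$. Differentiating once more and using this identity,
$$\mathcal B_{F_w}(V_1,V_2)=-\beta(w)\,q_2^*R\,p_1=\beta(w)\,b^*R\,\Phi_1\Phi_2c.\tag{11}$$

By (8), the map $v\mapsto(w\mapsto b^*Rv)$ is an isometry into $L^2(S^1)$, with normalized measure. So $F:\mathcal O'\to L^2(S^1)$ is an isometric immersion. In particular, the real and imaginary parts of the $dF_w$ span the cotangent space. Since (11) is symmetric in $V_1,V_2$, formula (5) gives $H=0$. It also shows that (11) is the second fundamental form of $F$.

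For $|w|=1$ we have
$$x\binom1{Rc}=\binom{\beta(w)}{w^{-1}Rc},\tag{12}$$
so $|\beta(w)|=1$. The Gauss equation now gives (10).

Sum (10) over a real orthonormal basis $v_i=\Phi_ic$ of $\mathbb F^n$. This gives
$$\mathrm{Ric}(V,V)=\operatorname{Re}\langle\Phi^2c,\eta\rangle-(\dim_{\mathbb R}\mathbb F)\,\|\Phi\|^2,\qquad\eta=\sum_i\Phi_i^2c .$$
In the complex case the contributions of $v$ and $iv$ to $\eta$ cancel, so $\eta=0$.

In the real case, (8) allows us to compute the trace $\eta$ with the vectors $T^kc$ in place of the basis. Hence
$$\eta=\sum_kT^{2k}c=\tfrac12\sum_{w=\pm1}(1-wT)^{-1}c .$$
Multiplying (12) by $x^*$ shows that $(1-wT)^{-1}c=w\beta(w)(1-wT^*)^{-1}b$ for $w=\pm1$. Both $\beta(1)$ and $\beta(-1)$ are signs. Therefore $\eta=\pm\sum_j(T^*)^{2j+e}b$ for some $e\in\{0,1\}$. Applying (9) with $S_1=\Phi$ and $S_2=T^e\Phi$ gives $|\langle\Phi^2c,\eta\rangle|\le\|\Phi\|^2$. ∎

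### 5.2 The sign of the curvature

**Theorem 2.** For a K-P problem as in section 2, the following conditions on $(\mathcal O_{\rm reg},g)$ are equivalent:

1. the pair $(\mathfrak g,\mathcal K)$ is of Gelfand type;
2. $\mathrm{Ric}+\nabla^2f=0$, that is, $g$ is a steady Ricci soliton with potential $f$;
3. $\mathrm{Ric}\le0$;
4. $\mathrm{Ric}$ is bounded above.

The sectional curvature is nonpositive everywhere if and only if every irreducible summand is isomorphic to $(\mathfrak{su}(2),\mathfrak u(1))$.

*Proof.* Over an open dense set, equivariant finite coverings of $G$ induce local isometries of the quotient metrics, and they preserve $\rho$. Products of problems give product metrics. So we may work summand by summand, on a dense subset of any group with the given Lie algebra.

Lemma 5.1 and (6) show that (1) implies (2) and (3). Clearly (3) implies (4). By Lemma 4.2, each of (2) and (4) implies (1).

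If the sectional curvature is nonpositive, then (1) holds. Take the product of rotations of section 5.1 with distinct angles. Let $\Pi_j$ be the spectral projections of $T$, and put $c_j=\Pi_jc\neq0$. By (8),
$$\langle c_i,c_j\rangle=\frac{\gamma_i\gamma_j}{1-z_iz_j},\qquad\gamma_j=b^*c_j\in\mathbb R\setminus\{0\}.$$
For $i\ne j$, take $\Phi_1=\Pi_i$ and $\Phi_2=\zeta\Pi_j$ with $\zeta\in\mathbb F$. Then (10) gives
$$\mathrm{Rm}(V_1,V_2)=\operatorname{Re}(\zeta^2)\,\frac{\gamma_i\gamma_j}{1-z_iz_j}.$$
In the complex case with $n\ge2$, this is positive for $\zeta=1$ or for $\zeta=\sqrt{-1}$. In the real case with $n\ge3$, two of the $\gamma_j$ have the same sign, and it is positive for that pair. Only $\mathfrak{su}(2)\cong\mathfrak{so}(3)$ remains. There the quotient is a surface with $\mathrm{Ric}<0$. ∎

**Remark 5.2.** For Gelfand type, neither parameter in Theorem 1 can be improved for the measure $\nu$. Indeed $\mathrm{Ric}+\nabla^2f=0$, which excludes a positive lower bound. Also $|\nabla f|$ is unbounded, because $f$ is unbounded and the diameter is finite. This excludes $\mathrm{CD}(\kappa,N)$ for every $\kappa$ and every finite $N$.

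## 6. Orbit spaces as limits of spheres

We keep the notation of section 5.1. A finite dimensional bound will come from the function
$$h=\sum_{k\ge1}\frac{|\operatorname{tr}T^k|^2}k=-\sum_{i,j}\log|1-z_i\bar z_j| .$$
It is smooth, nonnegative and proper on $\mathcal O'$.

**Lemma 6.1.** On $\mathcal O'$,
$$\mathrm{Ric}\ge-\nabla^2h,\qquad\nabla^2h\ge2g,\qquad dh\otimes dh\le8n^3\,\nabla^2h .$$

*Proof.* We first show that $\beta(\bar z_j)=0$. Let $T^*v=\bar z_jv$ with $v\ne0$. By cyclicity we may normalize $c^*v=1$. Then $x^*(0,v)=(1,\bar z_jv)$, so $x(1,\bar z_jv)=(0,v)$. The lower component says that $\bar z_jv=Rc$ at $w=\bar z_j$. The upper component then says that $\beta(\bar z_j)=0$.

Put $\tau_k=\operatorname{tr}T^k$, so that $d\tau_k(V)=k\,b^*T^{k-1}\Phi c$. We have
$$\nabla^2h(V,V)=\sum_k\frac2k|d\tau_k(V)|^2+2\operatorname{Re}\sum_j\nabla^2F_w(V,V)\big|_{w=\bar z_j}.$$
The second sum vanishes by (11). By (8), the first equals
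$$2\sum_{i,j\ge0}|b^*T^i\Phi T^jc|^2=2\|\Phi\|^2.$$
With Lemma 5.1 this gives the first inequality. The second follows from $|V|=|\Phi c|\le\|\Phi\|$.

For the third, use $|\tau_k|\le n$ and apply (9), with $S_1=1$, to the even and odd powers separately:
$$|dh(V)|\le2n\sum_{k\ge0}|b^*T^k\Phi c|\le4n^{3/2}\|\Phi\|.\qquad∎$$

**Theorem 3.** Let $\hat{\mathcal O}$ be the orbit space of $SU(n+1)$ under $U(n)$, $n\ge1$, or of $SO(n+1)$ under $O(n)$, $n\ge2$, normalized as in section 5.1. Put $s=96n^3+2$, and recall that $m=2n$ or $m=n$ respectively. Then $\hat{\mathcal O}$ is the Gromov–Hausdorff limit of a sequence of smooth metrics with $\mathrm{Ric}\ge1$ on the sphere $S^{m+s}$.

*Proof.* Fix $\ell>\min h$. Put $\delta=1/(16n^3)$ and $\varphi=e^{-\delta h}-e^{-\delta\ell}$. The set $\Omega=\{h\le\ell\}$ is compact. By Lemma 6.1,
$$-\nabla^2\varphi=\delta e^{-\delta h}(\nabla^2h-\delta\,dh\otimes dh)\ge\tfrac\delta2e^{-\delta h}\,\nabla^2h.\tag{13}$$
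In the Riemannian product $\mathcal O'\times\mathbb R^{s+1}$, consider
$$\Psi(o,y)=|y|^2-\varepsilon^2\varphi(o),\qquad\Sigma=\Psi^{-1}(0).$$
The Hessian of $\Psi$ is positive definite. By Lemma 2.2, $\Psi$ has only one critical point, a nondegenerate minimum with negative value. Since $\{\Psi\le0\}$ is compact, Morse theory shows that $\Sigma$ is diffeomorphic to $S^{m+s}$.

We estimate the Ricci curvature of $\Sigma$. On $\Sigma$ we have $|\nabla\Psi|^2=\varepsilon^2D$, where $D=4\varphi+\varepsilon^2|\nabla\varphi|^2$. The shape operator $S$ is the restriction of $\nabla^2\Psi/|\nabla\Psi|$ and is positive. The vectors $(0,Y)$ with $Y\perp y$ give it the eigenvalue $2/|\nabla\Psi|$ with multiplicity at least $s$. Therefore
$$(\operatorname{tr}S)S-S^2\ge\frac{2(s-1)}{|\nabla\Psi|}\,S .$$
The $\mathcal O'$ component $\mathbf n$ of the unit normal has $|\mathbf n|^2=\varepsilon^2|\nabla\varphi|^2/D$. Hence $|\mathrm{Rm}(V,\mathbf n)|\le C\varepsilon^2|V|^2/D$, with $C$ independent of $\varepsilon$. For $U=(V,Y)$ tangent to $\Sigma$, the Gauss equation gives
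$$\mathrm{Ric}^\Sigma(U,U)\ge\mathrm{Ric}(V,V)-\frac{C\varepsilon^2|V|^2}D+\frac{2(s-1)}D\Big(\frac{2|Y|^2}{\varepsilon^2}-\nabla^2\varphi(V,V)\Big).$$
For small $\varepsilon$ we have $C\varepsilon^2g\le-2\nabla^2\varphi$ and $D\le4e^{-\delta h}\le4$ on $\Omega$. Then (13) and Lemma 6.1 yield
$$\mathrm{Ric}^\Sigma(U,U)\ge\Big(\frac{(s-2)\delta}4-1\Big)\nabla^2h(V,V)+|Y|^2=\tfrac12\nabla^2h(V,V)+|Y|^2\ge|U|^2 .$$

It remains to prove convergence. The projection $\Sigma\to\Omega$ is onto and 1-Lipschitz. Its fibers are round spheres of radius at most $\varepsilon$, or points. By Lemma 2.2 and convexity of $h$, any two points of $\Omega$ are joined inside $\Omega$ by a geodesic $\gamma$ realizing their distance in $\hat{\mathcal O}$.

Along $\gamma$ the function $\varphi$ is concave with values in $[0,1]$. So, for any unit vector $y_0$, the lift $(\gamma,\varepsilon\sqrt{\varphi(\gamma)}\,y_0)$ is longer than $\gamma$ by at most $2\varepsilon$. The projection therefore distorts distances by at most $(2+\pi)\varepsilon$. As $\ell\to\infty$, the sets $\Omega$ exhaust the dense subset $\mathcal O'$ of the compact space $\hat{\mathcal O}$. A diagonal sequence completes the proof. ∎

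We do not decide whether the other K-P orbit spaces, including that of $SO(n+1)$ under the connected group $SO(n)$, are limits of manifolds of fixed dimension with a lower Ricci bound.

## 7. The mixing time of a K-P system

Replace the controls by white noise:
$$dx=\sqrt2\sum_jB_jx\circ dW_j,\qquad x(0)=\mathbf 1 .$$
This diffusion has generator $L$. By the theorems of Hörmander and Bony, its law at time $t>0$ has a smooth positive density $p_t$ with respect to $\mu$. Let $\lambda>0$ be the spectral gap of $L$. Let $t_{\rm mix}(\epsilon)$ be the first time at which the total variation distance to $\mu$ is at most $\epsilon$.

We use the following result of Salez [Sa, Theorem 1]. Consider a reversible diffusion started at a point. Assume that $p_t$, $\log p_t$, their squares and their product lie in the domain of $L$. Assume also that $\Gamma(e^{sL}u)\le e^{sL}\Gamma(u)$ for $u=\log p_t$ and all $s,t>0$. Then, for $0<\epsilon<\frac12$,
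$$t_{\rm mix}(\epsilon)-t_{\rm mix}(1-\epsilon)\le\frac3{\lambda\epsilon^3}+3\sqrt{\frac{t_{\rm mix}(1-\epsilon)}{\lambda\epsilon^3}}.\tag{14}$$

**Theorem 4.** Assume that $(\mathfrak g,\mathcal K)$ is irreducible. Let $0<\epsilon<\frac12$ and $m>8/\epsilon$, and put $\Lambda=\frac12\epsilon^3\log(\epsilon m/8)$. Then
$$1\le\frac{t_{\rm mix}(\epsilon)}{t_{\rm mix}(1-\epsilon)}\le1+\frac3\Lambda+\frac3{\sqrt\Lambda}.$$
In particular, every sequence of irreducible compact K-P problems with $m\to\infty$ has a total variation cutoff.

*Proof.* The semigroup commutes with each $Y_j$ and preserves invariance. For smooth invariant $u$, Lemma 3.1 and Jensen's inequality give
$$\Gamma(e^{sL}u)=\sum_j(e^{sL}Y_ju)^2\le e^{sL}\Gamma(u).$$
The density $p_t$ is invariant, since conjugation fixes $\mathbf 1$. So (14) holds, and it suffices to prove that
$$\lambda\,t_{\rm mix}(1-\epsilon)\ge\tfrac12\log(\epsilon m/8).\tag{15}$$

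We follow Wilson's method [Wi]. By the Peter–Weyl theorem, there is a unitary representation $\sigma$ for which $-\sum_j\sigma(B_j)^2$ has the eigenvalue $\lambda$. The corresponding eigenprojection $\Pi$ commutes with $\sigma(K)$. Put
$$u(x)=\frac{\operatorname{Re}\operatorname{tr}(\Pi\sigma(x))}{\operatorname{tr}\Pi}.$$
Then $Lu=-\lambda u$ and $u(\mathbf 1)=1$.

The quadratic form $P\mapsto\|\Pi\sigma(P)\|^2$ on $\mathcal P$ is $K$-invariant and has trace $\lambda\operatorname{tr}\Pi$. By irreducibility it equals $\lambda\operatorname{tr}\Pi\,|P|^2/m$. Cauchy–Schwarz gives $(X_Pu)^2\le\|\Pi\sigma(P)\|^2/\operatorname{tr}\Pi$, so $\Gamma(u)\le\lambda/m$.

At time $t$, the function $u$ has mean $e^{-\lambda t}$ and variance
$$2\int_0^te^{-2\lambda(t-s)}\,(e^{sL}\Gamma(u))(\mathbf 1)\,ds\le\frac1m .$$
Under $\mu$ it has mean $0$ and variance at most $1/m$. Apply Chebyshev's inequality to the event $\{u\ge e^{-\lambda t}/2\}$ under both laws. The total variation distance is at least $1-8e^{2\lambda t}/m$, and (15) follows. ∎

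## 8. Example: the metric in coordinates

For $SU(2)$ we have $T=\bar z$, where $z$ is the disc coordinate of [DS], and $\Phi=p/c$. Thus
$$g=\frac{|dz|^2}{1-|z|^2},\qquad\rho=2(1-|z|^2).$$
Formula (10) gives the curvature $-2/(1-|z|^2)$ found in [DS]. Setting $z=e^{i\theta}\cos r$ turns the metric into $dr^2+\cot^2r\,d\theta^2$, the two-dimensional Grushin hemisphere of [Pa]. The measure $\nu$ is normalized Lebesgue measure on the disc. One checks directly that $f=-2\log\sin r-\log2$ satisfies $\mathrm{Ric}+\nabla^2f=0$.

For general $n$, the isometric immersion $F$ of Lemma 5.1 gives, where the eigenvalues of $T$ are distinct,
$$g=\sum_{i,j=1}^n\frac{dz_i\,d\bar z_j}{1-z_i\bar z_j}.$$
For $SU(n+1)$ this is the Kähler information metric of complex autoregressive filters of order $n$ [CM]. For $SO(n+1)$ it is the Fisher metric of the real autoregressive model. For that model, the existence of positively curved planes when $n\ge3$ is due to Tanaka and Komaki [TK].
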